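# Dependence-adaptive Convergence of Discrete Diffusion under Any Noising Process: the role of reversibility

Claude

*Autonomous unpublished manuscript*

## Abstract

A discrete diffusion sampler updates all $d$ tokens in parallel, so its number of steps should reflect the dependence among the tokens rather than their number. Such guarantees are known for masking, uniform noise and close relatives. They have remained open for general rate matrices, including the random walks on token graphs used for ordinal data and text. We settle this question, up to logarithmic factors, for the standard factorized sampler.

Let $D$ be the smaller of the total correlation and the dual total correlation of the data. For every irreducible reversible rate matrix, $\widetilde O((1+D)/\varepsilon)$ steps give total variation (TV) error $\varepsilon$. The sequence length, smallest stationary probability and relaxation time enter only through logarithms. For an arbitrary rate matrix with exit rates at most $q$ and horizon $T$, $\widetilde O(\sqrt{qT}(1+D)/\varepsilon)$ steps suffice. Both bounds are optimal for this sampler with data-independent schedules. The dependence on $\varepsilon$ also improves on existing adaptive guarantees for uniform noise, which give $\varepsilon^{-2}$ in TV.

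The proof has three ingredients: 1. a Harnack inequality in time for all reversible chains; 2. a local reverse data-processing inequality; and 3. a weak error bound that avoids Pinsker's square root by conditioning the data on one bit.

## 1 Introduction

Discrete diffusion models corrupt each token with a continuous-time Markov chain and learn to undo the corruption [2, 4, 15]. The rate matrix of this chain is a design choice. Besides masking and uniform resampling, practitioners use nearest-neighbor walks in an embedding space [2], chains that favor nearby pixel intensities [4], and resampling from the token frequencies [18].

The standard sampler evaluates the network once per step and then updates the tokens independently. Even with a perfect network, it makes an error by ignoring dependence within a step. For masking, this error is controlled by the total correlation (TC) or the dual total correlation (DTC) of the data [5, 8], which can be far smaller than $d$. Recent work extends such adaptivity to uniform noise and related processes [6, 9, 19].

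These processes have simple explicit transition kernels. A general rate matrix can mix on many time scales, and its transition probabilities can be exponentially small in the vocabulary size $S$. To our knowledge, the existing step bounds for random-walk noise and for general rates are all at least linear in $d$ [4, 7, 16]. We therefore ask: *which noising processes let the sampler adapt to the dependence in the data, and at what rate?*

**Table 1.** Steps sufficient for TV error $\varepsilon$ with an exact network. Logarithms are omitted, and KL bounds are converted by Pinsker's inequality.

| Reference | Noise | Adapts to dependence | Steps |
|---|---|---|---|
| **This work, Case 1** | **Any irreducible reversible** | **Yes** | $(1+D)/\varepsilon$ |
| **This work, Case 3** | **Any** | **Yes** | $\sqrt{qT}(1+D)/\varepsilon$ |
| [9] | Uniform, remasking | Yes | $\mathrm{DTC}/\varepsilon^2$ |
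| [5, 8] | Masking | Yes | $D/\varepsilon^2$ |
| [14] | Masking | No | $d/\varepsilon$ |
| [4, 7, 16] | Random walks or more general rates | No | At least linear in $d$ |

Our contributions are the following.

- **Every irreducible reversible noising process adapts to dependence.** A geometric time grid suffices. The grid does not depend on the data, and no smoothness or support assumption is needed.
- **For arbitrary rate matrices, the extra cost is $\sqrt{qT}$, and it is necessary.** Without reversibility, even two tokens can require $\Omega(\sqrt S)$ steps when the stationary law is uniform.
- **The rates are first order in TV.** For uniform noise, the discretization error is $O((1+D)\log(dN)/N)$ after $N$ steps, with a constant independent of $S$.

They rest on three technical results.

- **A Harnack inequality in time** bounds the relative change of every transition probability of a reversible chain, with no curvature or degree assumption.
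- **A local reverse data-processing inequality** shows that the noise cannot destroy information in a short burst.
- **A one-bit inequality** bounds the error on an event by the path KL errors of the data and of the data conditioned on that event.

## 2 Problem Formulation

**Notation.** Logarithms are natural, and $C,c>0$ denote absolute constants. For a random vector $Z$, let $Z^{-i}$ omit coordinate $i$, and let $Z^{<i}$ contain the first $i-1$ coordinates. Define

$$
\mathrm{TC}(Z)=\sum_iH(Z^i)-H(Z),\qquad \mathrm{DTC}(Z)=H(Z)-\sum_iH(Z^i\mid Z^{-i}).
$$

Both are nonnegative. Their conditional versions are averaged over the conditioning variable. The data $X\sim p$ takes values in $[S]^d$, and

$$
D=\min\{\mathrm{TC}(X),\mathrm{DTC}(X)\}.
$$

For example, a mixture of $m$ product laws has $D\le\log m$ [3].

**Forward Noising Process.** Let $Q$ be a rate matrix on $[S]$ and $P_t=e^{tQ}$. Given $X$, the tokens $Y^i_t$ evolve independently with generator $Q$, starting from $X^i$. We write $p_t$ for the law of $Y_t$. A scalar noise schedule $\beta(t)Q$ reduces to this setting by a change of time.

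**Factorized Reverse Process.** Fix a grid $0\le t_0<\dots<t_N=T$. Integer subscripts refer to the grid, so $Y_k=Y_{t_k}$. The one-token reverse kernels are

$$
r^i_k(a\mid y)=\Pr(Y^i_k=a\mid Y_{k+1}=y)
=\sum_x\Pr(X^i=x\mid Y_{k+1}=y)\,\frac{P_{t_k}(x,a)P_{t_{k+1}-t_k}(a,y^i)}{P_{t_{k+1}}(x,y^i)}.
$$

One denoiser evaluation determines all $d$ of them. Given learned kernels $\hat r^i_k$, the sampler draws $\hat Y_N\sim p_{\rm base}$ and then

$$
\hat Y_k\sim\bigotimes_{i=1}^d\hat r^i_k(\cdot\mid\hat Y_{k+1}),\qquad k=N-1,\dots,0.
$$

This is the ancestral sampler of [2]. With exact scores it is also Tweedie $\tau$-leaping [15]. We write $\hat p$ for the law of $\hat Y_0$.

**Training Formulation.** The training error is the excess of the discrete-time variational loss over its minimum among factorized kernels:

$$
\mathcal E=\sum_{k=0}^{N-1}\sum_{i=1}^d\mathbb E\,\mathrm{KL}\big(r^i_k(\cdot\mid Y_{k+1})\,\|\,\hat r^i_k(\cdot\mid Y_{k+1})\big).
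$$

**Factorization Error.** For $A\subseteq[S]^d$, let $B=\mathbf 1\{X\in A\}$ and define

$$
\mathcal K=\sum_{k=0}^{N-1}\mathrm{TC}(Y_k\mid Y_{k+1}),\qquad
\mathcal K_B=\sum_{k=0}^{N-1}\mathrm{TC}(Y_k\mid Y_{k+1},B).
$$

When $p_{\rm base}=p_T$, the chain rule shows that the KL divergence from the true grid path to the sampled path is $\mathcal K+\mathcal E$.

## 3 Main Results

We impose only the following normalization. All proofs are in the appendix.

**Assumption 1.** The exit rates satisfy $-Q(x,x)\le q$. Also $S\ge2$, $N\ge2$ and $qT\ge1$.

A *clock* is a smooth increasing bijection $t:\mathbb R\to(0,\infty)$. Its grid is $t_k=t(\theta_k)$, where the $\theta_k$ are equally spaced, $t_0=1/(dqN)$ and $t_N=T$.

### 3.1 Main Theorem

**Theorem 1 (Dependence-adaptive TV Bounds).** Under Assumption 1, every data distribution satisfies

$$
\mathrm{TV}(p,\hat p)\le\underbrace{\mathrm{TV}(p_T,p_{\rm base})}_{\text{initialization}}
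+\underbrace{C\,\Gamma\,\frac{1+D}{N}}_{\text{discretization}}
+\underbrace{7\sqrt{\mathcal E}}_{\text{training}},
$$

with the following clocks and coefficients.

**Case 1 (Reversible rate).** Let $Q$ be irreducible and reversible with stationary law $\pi$, and let $\pi_*=\min_x\pi(x)$. Then

$$
t(\theta)=e^\theta/q,\qquad \Gamma=L^5,\qquad L=\log(dNqT/\pi_*).
$$

**Case 2 (Replacement rate).** Let $Q(x,y)=\pi(y)-\mathbf 1\{x=y\}$ for any law $\pi$, and take $q=1$. Then

$$
t(\theta)=\log(1+e^\theta),\qquad\Gamma=T+\log(dN).
$$

**Case 3 (General rate).** For any $Q$,

$$
t(\theta)=\frac{\log^2(1+e^\theta)}{2q},\qquad\Gamma=L^4\big(L+\sqrt{qT}\big),\qquad L=\log(dNSqT).
$$

**Remark (Scope).** Each grid is chosen without knowing $p$ or $D$. Case 2 includes uniform noise, and its coefficient depends on neither $S$ nor $\pi$. We have not optimized the powers of $L$.

**Remark (Role of Reversibility).** A token can jump about $qT$ times along the forward process. For a random walk on a cycle, mixing requires $qT\gtrsim S^2$. Case 1 shows that the sampler pays only logarithmically for these jumps.

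### 3.2 Weak Error Bound

Pinsker's inequality gives an error of order $\sqrt{\mathcal K}$. The next lemma replaces this by $\mathcal K+\sqrt{\mathcal K\mathcal K_B}$. We will show that both $\mathcal K$ and $\mathcal K_B$ are of order $1/N$, up to the coefficients in Theorem 1.

**Lemma 2 (One-bit Weak Error Bound).** Take any rate matrix and any grid, and let $p_{\rm base}=p_T$. For every $A\subseteq[S]^d$, with $B=\mathbf 1\{X\in A\}$,

$$
p(A)-\hat p(A)\le18\,\mathcal K+6\sqrt{\mathcal K\,\mathcal K_B}+7\sqrt{\mathcal E}+2\Pr(X\ne Y_{t_0}).
$$

### 3.3 Step Complexity

**Corollary 3.** Let $0<\varepsilon\le1/2$ and $\mathcal E\le c\varepsilon^2$. The following numbers of steps give $\mathrm{TV}(p,\hat p)\le\varepsilon$.

1. **Reversible rate.** With spectral gap $\gamma$ and $p_{\rm base}=\pi^{\otimes d}$,
$$
N=O\Big(\frac{1+D}{\varepsilon}\log^5\frac{2dq}{\gamma\pi_*\varepsilon}\Big).
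$$
2. **Replacement rate.** With $p_{\rm base}=\pi^{\otimes d}$,
$$
N=O\Big(\frac{1+D}{\varepsilon}\log\frac{d(1+D)}{\varepsilon}\Big).
$$
3. **General rate.** For any $T\ge1/q$ with $\mathrm{TV}(p_T,p_{\rm base})\le\varepsilon/2$,
$$
N=O\Big(\frac{\sqrt{qT}\,(1+D)}{\varepsilon}\log^5\frac{dSqT}{\varepsilon}\Big).
$$

For example, a walk with unit edge rates on any connected token graph has $\pi_*=1/S$ and $q/\gamma\le S^3$. It therefore samples any mixture of $m$ product laws in $\varepsilon^{-1}(1+\log m)\,\mathrm{polylog}(dS/\varepsilon)$ steps.

### 3.4 Lower Bounds

**Theorem 4.** Let the sampler use the exact kernels and start from $p_T$.

**(a) General rates.** For all integers $n,g\ge1$, there is a rate matrix on $2n+1$ states with $q=1$ and the following property. For every $N$-step grid with $T\ge3n$, some law on $2g$ tokens has $D\le g$ and
$$
\mathrm{TV}(p,\hat p)\ge c\min\{1,g\sqrt n/N\}.
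$$

**(b) Reversible rates.** For all integers $g,N\ge1$, there are a replacement rate on three states with $\pi_*\ge c/(gN^3)$ and a law on $2g$ tokens with $D\le g$ such that every $N$-step grid with $T\ge3$ has
$$
\mathrm{TV}(p,\hat p)\ge c\min\{1,g/N\}.
$$

**(c) Reversibility cannot be dropped.** For every even $S\ge4$, there is a rate matrix with $q=1$ and uniform stationary law, whose symmetrization has gap at least $1/(4S^2)$, with the following property. For every grid with $t_0\le1$, $T\ge S$ and $N\le c\sqrt S$, some law on two tokens has $D\le\log2$ and $\mathrm{TV}(p,\hat p)\ge1/5$.

Part (a) with $T=3n$ matches Case 3 up to logarithms. Part (b) does the same for Cases 1 and 2. In part (c), the parameters $1/\pi_*$ and $q/\gamma$ are polynomial in $S$, yet polylogarithmically many steps do not suffice.

## 4 Conclusion

The factorized sampler adapts to the dependence in the data under every noising process. Up to logarithms, its worst-case step complexity for $D\ge1$ is $D/\varepsilon$ over reversible rates and $\sqrt{qT}D/\varepsilon$ over all rates. Our lower bounds concern this sampler with data-independent grids, and they do not exclude faster algorithms of other kinds. The optimal logarithmic factors remain open.

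# APPENDIX

## A Related Work

**Adaptation to Dependence.** Li and Cai [12] bound the error of parallel unmasking by mutual information. Exact formulas and adaptive schedules follow in [5, 8, 11, 20, 21], and the papers [6, 9, 19] move beyond masking. Our bookkeeping in Lemma D.3 builds on this work. In particular, the mutual information between one token and the rest at two different noise levels appears in [9], and the decrease of DTC under coordinatewise channels is used in [6, 9]. We add the regularity theory for general rates and the comparison with the conditioned data.

**Convergence Analysis.** Discretization bounds for random walks and broader classes of rates appear in [4, 7, 16]. Kan et al. [10] bound the error of the continuous-time sampler under general rates by testing against a backward equation. We use their coupling bounds for initialization under uniform noise and for early stopping. First-order TV rates are known for Gaussian diffusion [1, 13] and, with a factor $d$, for masking [14].

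**Heat Flow Inequalities.** One half of Lemma D.5, namely $tm'\ge m\log m$, is the continuous-time form of Sağlam's monotonicity theorem for symmetric nonnegative matrices [17]. We give a short proof that also yields the opposite bound.

## B Proof Sketch

**Two-time Information.** Give one token its own noise level, and give the other tokens a second level. The mixed increments of their mutual information form a nonnegative array. Its diagonal bounds $\mathcal K$. The entries on one side of the diagonal sum to at most DTC, and those on the other side sum to at most TC.

**Regularity of the Noise.** It remains to show that the array does not concentrate on its diagonal. The rate of information loss is a weighted sum of squares of analytic functions of time. The Harnack inequality lets us freeze the weights. Polynomial approximation then bounds the rate at one instant by its average on either side.

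**One-bit Conditioning.** The quantity $\Pr(B=1\mid Y_t)$ solves the backward equation of the exact reverse process. A factorized step has the correct one-token marginals, so only the nonadditive part of this quantity contributes to the error. An algebraic identity bounds that part by $\mathcal K$ and $\mathcal K_B$. Finally, conditioning on $B$ adds at most $\log2$ to the relevant part of the array.

## C Proof of Main Theorems

### C.1 Proof of Lemma 2

We may assume $\mathcal E\le1$. Let $P$ and $\hat P$ be the laws of the true and sampled grid paths. Put $M(y)=\Pr(B=1\mid Y_{t_0}=y)$, with $M=0$ off the support. By the Markov property, $M(Y_{t_0})$ is also the conditional mean of $B$ given the whole grid path. Since $1-x\le-\log x$,

$$
p(A)-\mathbb E_{\hat P}M\le\mathbb E\Big[B\log\frac P{\hat P}\Big]=\sum_{k,i}\mathbb E[B\,\iota_{ki}]+\sum_{k,i}\mathbb E[B\,e_{ki}],\tag{1}
$$

where

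$$
\iota_{ki}=\log\frac{\Pr(Y^i_k\mid Y_{k+1},Y^{<i}_k)}{r^i_k(Y^i_k\mid Y_{k+1})},\qquad
e_{ki}=\log\frac{r^i_k(Y^i_k\mid Y_{k+1})}{\hat r^i_k(Y^i_k\mid Y_{k+1})}.
$$

*Factorization term.* Apply Lemma D.2 to $(Y^{<i}_k,Y^i_k,B)$, conditionally on $Y_{k+1}$. We have $\sum_iI(Y^i_k;Y^{<i}_k\mid Y_{k+1})=\mathrm{TC}(Y_k\mid Y_{k+1})$, and likewise given $B$. By Cauchy–Schwarz, the first sum in (1) is at most $15\mathcal K+6\sqrt{\mathcal K\mathcal K_B}$.

*Training term.* Let

$$
v_{ki}=\mathbb E\big(\Pr(B=1\mid Y_{k+1},Y^i_k)-\Pr(B=1\mid Y_{k+1})\big)^2.
$$

Apply Lemma D.1 to $r^i_k$ and $\hat r^i_k$, conditionally on $Y_{k+1}$, with the constant comparison function $\Pr(B=1\mid Y_{k+1})$. The second sum in (1) is then at most $3\mathcal E+2\sqrt{\mathcal E\sum_{k,i}v_{ki}}$.

Expanding entropies gives

$$
\begin{aligned}
\sum_iI(B;Y^i_k\mid Y_{k+1})&=I(B;Y_k\mid Y_{k+1})+\mathrm{TC}(Y_k\mid Y_{k+1})-\mathrm{TC}(Y_k\mid Y_{k+1},B)\\
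&\le I(B;Y_k)-I(B;Y_{k+1})+\mathrm{TC}(Y_k\mid Y_{k+1}).
\end{aligned}\tag{2}
$$

Pinsker's inequality gives $v_{ki}\le\frac12I(B;Y^i_k\mid Y_{k+1})$, so $\sum v_{ki}\le(1+\mathcal K)/2$. The second sum in (1) is therefore at most

$$
3\mathcal E+\sqrt{2\mathcal E(1+\mathcal K)}\le\tfrac72\mathcal E+\sqrt{2\mathcal E}+\mathcal K.
$$

*Early stopping.* Let $f=M\mathbf 1_{A^c}\in[0,1]$. Then $\mathbb E_Pf\le\Pr(X\ne Y_{t_0})$. Using $\hat P\le2P+2(\sqrt P-\sqrt{\hat P})^2$ and $\sum(\sqrt P-\sqrt{\hat P})^2\le\mathrm{KL}(P\|\hat P)$, we get

$$
\mathbb E_{\hat P}M-\hat p(A)\le\mathbb E_{\hat P}f\le2\Pr(X\ne Y_{t_0})+2(\mathcal K+\mathcal E).
$$

Add the three bounds and use $\frac{11}2\mathcal E+\sqrt{2\mathcal E}\le7\sqrt{\mathcal E}$. ∎

### C.2 Proof of Theorem 1

Let $U\in[S]$, $V$ and $W$ be finite-valued random variables. Let $U_t$ be the chain started from $U$, independent of $(V,W)$ given $U$. The *information profile*

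$$
\varphi(\theta)=I(U_{t(\theta)};W\mid V)
$$

is nonnegative and nonincreasing.

**Definition.** Let $\Lambda\ge1$ and $\xi\ge0$. The noise is *$(\Lambda,\xi)$-regular* if every information profile satisfies

$$
\varphi(a)-\varphi(b)\le\frac{\Lambda(b-a)}{w}\min\big\{\varphi(a)-\varphi(b+w),\ \varphi(a-w)-\varphi(b)\big\}+\xi\tag{3}
$$

for all $a<b\le\theta_N$ and $b-a\le w\le1/2$.

Let $\Theta=\theta_N-\theta_0$ and $\kappa=\Theta/N$. In Cases 1 and 3, put $R=e^L$. Since $N\le R$, we may assume that $R$ exceeds any fixed absolute constant; otherwise the theorem is trivial.

Lemma D.7 gives the values of $\Lambda$ and $\xi$ below. The bounds on $\Theta$ follow from $\log s\le\log(e^s-1)\le s$.

| Case | $\Lambda$ | $\xi$ | Upper bound on $\Theta$ |
|---|---|---|---|
| 1 | $CL^2$ | $CL^3R^{-4}$ | $L$ |
| 2 | $3$ | $0$ | $T+\log(dN)$ |
| 3 | $CL^2$ | $CL^3R^{-4}$ | $\sqrt{2qT}+L$ |

In every case $\Lambda^2\Theta\le C\Gamma$. The theorem is thus trivial unless $\kappa\le1/(16\Lambda^2)$, which we now assume.

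In Cases 1 and 3 we have $(\log t)'\le2$, so $\Theta\ge\frac12\log(T/t_0)\ge\frac13$. Since $dN^2\le R^2$, it follows for large $R$ that $4(N+\Lambda)d\xi\le\kappa$. This inequality also holds in Case 2. For every $B$, Lemma D.4 now gives

$$
\mathcal K\le8\Lambda\kappa(1+D),\qquad\mathcal K_B\le17\Lambda^2\kappa(1+D).
$$

The probability that some token jumps before $t_0$ is at most $dqt_0=1/N$. By Lemma 2, the sampler started from $p_T$ has TV error at most

$$
C\Lambda^2\kappa(1+D)+7\sqrt{\mathcal E}+2/N.
$$

Starting from $p_{\rm base}$ changes the output law by at most $\mathrm{TV}(p_T,p_{\rm base})$. ∎

### C.3 Proof of Corollary 3

In Case 1, take $T=2\gamma^{-1}\log(dN/\pi_*)$. Then $qT\ge1$ because $\gamma\le2q$. The spectral bound and convexity give

$$
\mathrm{TV}(p_T,\pi^{\otimes d})\le d\pi_*^{-1/2}e^{-\gamma T}\le1/N.
$$

In Case 2, take $T=1+\log(dN)$. Couple the process to a stationary copy using the same replacements, as in [10]. This gives $\mathrm{TV}(p_T,\pi^{\otimes d})\le de^{-T}\le1/N$.

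In each of the three cases, solve the bound of Theorem 1 for $N$. In Cases 1 and 3, use $D\le d\log S$ inside the logarithm, together with $S\le1/\pi_*$ in Case 1. ∎

## D Proof of Auxiliary Lemmas

### D.1 Lemmas for the Weak Error

**Lemma D.1.** Let $P,P^\circ$ be laws on a finite set, with $I=\mathrm{KL}(P\|P^\circ)<\infty$. Let $M$ take values in $[0,1]$. Suppose that $M'$ has the same mean under both laws, and that $W=M-M'$ satisfies $|W|\le2$. Then

$$
\mathbb E_P\Big[M\log\frac P{P^\circ}\Big]\le3I+2\sqrt I\,\|W\|_{L^2(P)}.
$$

*Proof.* The left side equals

$$
\sum M\Big(P\log\frac P{P^\circ}-P+P^\circ\Big)+\sum W(P-P^\circ).
$$

The bracket is nonnegative, so the first sum is at most $I$. For the second, write $P-P^\circ=2h\sqrt P-h^2$ with $h=\sqrt P-\sqrt{P^\circ}$. Then use Cauchy–Schwarz and $\sum h^2\le I$. ∎

**Lemma D.2 (One-bit Inequality).** Let $U,Z$ be finite-valued, and let $B\in\{0,1\}$ be jointly distributed with them. Let $P$ be the law of $(U,Z)$ and $P^\circ$ the product of its marginals. Then

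$$
\mathbb E\Big[B\log\frac{P(U,Z)}{P^\circ(U,Z)}\Big]\le15\,I(U;Z)+6\sqrt{I(U;Z)\,I(U;Z\mid B)}.
$$

*Proof.* Let $m=\Pr(B=1)$. The claim is immediate if $m\in\{0,1\}$. Otherwise, work on the support of $P^\circ$.

Let $M_{uz}$, $M_u$ and $M_z$ be the conditional probabilities of $B=1$ given the indicated values. Set $M_{uz}=0$ where $P(u,z)=0$. The function $M'=M_u+M_z-m$ has the same mean under $P$ and $P^\circ$, and $W=M_{uz}-M'$ satisfies $|W|\le2$.

Let $P_b$ be the law of $(U,Z)$ given $B=b$, and let $P_b^\circ$ be the product of its marginals. Bayes' rule gives

$$
\begin{aligned}
m^2P_1&=mM_{uz}P,&(1-m)^2P_0&=(1-m)(1-M_{uz})P,\\
m^2P_1^\circ&=M_uM_zP^\circ,&(1-m)^2P_0^\circ&=(1-M_u)(1-M_z)P^\circ.
\end{aligned}\tag{4}
$$

Comparing the coefficients of $P$ and $P^\circ$ verifies the identity

$$
WP^\circ=(1-m-M_{uz})(P-P^\circ)+m^2(P_1-P_1^\circ)-(1-m)^2(P_0-P_0^\circ).\tag{5}
$$

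Put $\sigma=\sqrt P+\sqrt{P^\circ}$ and

$$
h=|\sqrt P-\sqrt{P^\circ}|,\qquad h_1=m|\sqrt{P_1}-\sqrt{P_1^\circ}|,\qquad h_0=(1-m)|\sqrt{P_0}-\sqrt{P_0^\circ}|.
$$

By (4), both $m(\sqrt{P_1}+\sqrt{P_1^\circ})$ and $(1-m)(\sqrt{P_0}+\sqrt{P_0^\circ})$ are at most $\sigma$. Hence (5) gives $|W|P^\circ\le\sigma(h+h_1+h_0)$. Also $|W|P\le|W|P^\circ+2\sigma h$. Adding these and using $\sigma\le\sqrt{2(P+P^\circ)}$ yields

$$
|W|\sqrt{P+P^\circ}\le2\sqrt2\,(2h+h_1+h_0).
$$

Squared Hellinger distance is at most KL divergence. Thus $\|h\|_2\le\sqrt{I(U;Z)}$ and, by Jensen's inequality, $\|h_1\|_2+\|h_0\|_2\le\sqrt{I(U;Z\mid B)}$. It follows that

$$
\|W\|_{L^2(P)}\le6\sqrt{I(U;Z)}+3\sqrt{I(U;Z\mid B)}.
$$

Lemma D.1 completes the proof. ∎

### D.2 Lemmas for the Factorization Error

Extend the grid by $\theta_k=\theta_0+k\kappa$ to all $k\in\mathbb Z$. Define

$$
\varphi_{ik}(\theta)=I(Y^i_{t(\theta)};Y^{-i}_k\mid Y^{-i}_{k+1}),
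$$

$$
a_{jk}=\sum_i\big[\varphi_{ik}(\theta_j)-\varphi_{ik}(\theta_{j+1})\big],\qquad b_k=\sum_i\varphi_{ik}(\theta_{k+1}).
$$

Define $a^B_{jk}$ by also conditioning on $B$. Since $B$ is a function of $X$, the functions $\varphi_{ik}$ are information profiles with or without this conditioning. In particular, $a_{jk},a^B_{jk}\ge0$.

**Lemma D.3.** The following hold, and (i)–(iii) also hold conditionally on $B$.

1. (i) $\mathrm{TC}(Y_k\mid Y_{k+1})\le a_{kk}$.
2. (ii) $\sum_kb_k\le\mathrm{DTC}(X)$.
3. (iii) $\sum_{j<k}a_{jk}\le\mathrm{TC}(X)$.
4. (iv) For $n>j$,
$$
\sum_{k=j+1}^{n}a^B_{jk}\le\sum_{k=j}^{n}a_{jk}+I(B;Y_j)-I(B;Y_{j+1}).
$$

*Proof.* By the Markov property and the chain rule,

$$
\begin{aligned}
a_{jk}&=\sum_iI(Y^i_j;Y^{-i}_k\mid Y^i_{j+1},Y^{-i}_{k+1})\\
&=\sum_i\big[H(Y^i_j\mid Y^i_{j+1},Y^{-i}_{k+1})-H(Y^i_j\mid Y^i_{j+1},Y^{-i}_k)\big].
\end{aligned}
$$

The first form gives (i), because $Y_k^{<i}$ is a function of $Y_k^{-i}$. The second form telescopes:

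$$
\sum_{k=j+1}^na_{jk}=\sum_i\big[H(Y^i_j\mid Y^i_{j+1},Y^{-i}_{n+1})-H(Y^i_j\mid Y_{j+1})\big].\tag{6}
$$

Suppose that $\tilde Z$ is obtained from $Z$ by independent coordinatewise channels, and put $c_i=H(\tilde Z^i\mid Z^i)$. Then

$$
\begin{aligned}
H(Z)+\textstyle\sum_ic_i&=H(\tilde Z)+H(Z\mid\tilde Z),\\
H(Z^i)+c_i&=H(\tilde Z^i)+H(Z^i\mid\tilde Z^i),\\
H(Z^i\mid Z^{-i})+c_i&=H(\tilde Z^i\mid Z^{-i})+H(Z^i\mid\tilde Z,Z^{-i}).
\end{aligned}
$$

Combining these identities gives

$$
\mathrm{DTC}(Z)-\mathrm{DTC}(\tilde Z)=\sum_iI(\tilde Z^i;Z^{-i}\mid\tilde Z^{-i})+\mathrm{DTC}(Z\mid\tilde Z),\tag{7}
$$

$$
\mathrm{TC}(Z)-\mathrm{TC}(\tilde Z)=\sum_iI(Z^i;\tilde Z^{-i}\mid\tilde Z^i)+\mathrm{TC}(Z\mid\tilde Z).\tag{8}
$$

In particular, noise decreases both TC and DTC. By (7), $b_k\le\mathrm{DTC}(Y_k)-\mathrm{DTC}(Y_{k+1})$, which proves (ii).

The right side of (6) is at most $\sum_iI(Y^i_j;Y^{-i}_{j+1}\mid Y^i_{j+1})$. By (8), this is at most $\mathrm{TC}(Y_j)-\mathrm{TC}(Y_{j+1})$, which proves (iii).

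Finally, condition (6) on $B$. The first entropy can only decrease, and the second decreases by exactly $I(B;Y^i_j\mid Y_{j+1})$. Applying (2) and (i) proves (iv). ∎

**Lemma D.4.** If the noise is $(\Lambda,\xi)$-regular and $\kappa\le1/(16\Lambda^2)$, then

$$
\mathcal K\le8\Lambda\kappa D+2Nd\xi,\qquad\mathcal K_B\le16\Lambda^2\kappa(1+D)+4(N+\Lambda)d\xi.
$$

*Proof.* We first derive two consequences of (3), valid for all $k\le N-1$.

Let $m$ be an integer with $2\Lambda\le m\le1/(2\kappa)$. Use the second term of the minimum with $(a,b,w)=(\theta_k,\theta_{k+1},m\kappa)$. This gives $a_{kk}\le\frac\Lambda m\sum_{j=k-m}^ka_{jk}+d\xi$. Absorbing the diagonal term,

$$
a_{kk}\le\frac{2\Lambda}m\sum_{j=k-m}^{k-1}a_{jk}+2d\xi.\tag{9}
$$

The same inequality holds for $a^B$.

Next, use the first term of the minimum with $w=1/2$. For $b-a\le1/(4\Lambda)$, it gives $\varphi(a)-\varphi(b)\le2\Lambda(b-a)\varphi(a)+\xi$, and hence

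$$
\varphi(a)-\varphi(b)\le4\Lambda(b-a)\varphi(b)+2\xi.
$$

So for every integer $m\ge0$ with $(m+1)\kappa\le1/(4\Lambda)$,

$$
\sum_{j=k-m}^ka_{jk}\le4\Lambda(m+1)\kappa\,b_k+2d\xi.\tag{10}
$$

*Bounds by TC.* Take $m=\lfloor1/(2\kappa)\rfloor\ge1/(4\kappa)$ in (9). Parts (i) and (iii) of Lemma D.3 give

$$
\mathcal K\le8\Lambda\kappa\,\mathrm{TC}(X)+2Nd\xi.
$$

The same argument bounds $\mathcal K_B$, using $\mathrm{TC}(X\mid B)\le\mathrm{TC}(X)+\log2$.

*Bounds by DTC.* Take $m=0$ in (10). Parts (i) and (ii) give

$$
\mathcal K\le4\Lambda\kappa\,\mathrm{DTC}(X)+2Nd\xi.
$$

Conditioning on one bit can increase DTC by order $d$, so $\mathcal K_B$ needs a different argument. Take $m=\lfloor1/(4\Lambda\kappa)\rfloor-1$. Then $m\ge1/(8\Lambda\kappa)\ge2\Lambda$, so both (9) and (10) apply. By part (iv), followed by (10) and part (ii),

$$
\begin{aligned}
\sum_{k=0}^{N-1}\sum_{j=k-m}^{k-1}a^B_{jk}
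&\le\sum_{j=-m}^{N-2}\ \sum_{k=j+1}^{\min\{j+m,N-1\}}a^B_{jk}\\
&\le\log2+\sum_{k=-m}^{N-1}\sum_{j=k-m}^ka_{jk}\\
&\le1+\mathrm{DTC}(X)+2(N+m)d\xi.
\end{aligned}
$$

Insert this into (9) for $a^B$, and use $2\Lambda/m\le\min\{1,16\Lambda^2\kappa\}$. This gives the stated bound with DTC in place of $D$. Taking the smaller of the TC and DTC bounds finishes the proof. ∎

### D.3 Lemmas for the Noising Process

**Lemma D.5 (Harnack Inequality in Time).** Let $A$ be a symmetric negative semidefinite matrix with nonnegative off-diagonal entries. Let $a,b$ be nonnegative Euclidean unit vectors, and put $m(t)=\langle b,e^{tA}a\rangle$. Then, for $t>0$,

$$
t\,|m'(t)|\le m(t)\log\frac1{m(t)}.
$$

*Proof.* By continuity, assume that $a$ and $b$ are strictly positive. Fix $t$, and write $m=m(t)$ and $m'=m'(t)$. For $s\in[0,t]$, consider the forward and backward solutions

$$
f=e^{sA}a,\qquad g=e^{(t-s)A}b.
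$$

They are positive, and $\langle f,g\rangle=m$ and $\langle g,Af\rangle=m'$ for every $s$.

Let $E(s)=\sum_xf_xg_x\log(g_x/f_x)$. Differentiating and using the symmetry of $A$ gives $E'=F-2m'$, where

$$
F=\frac12\sum_{x\ne y}A_{xy}(f_yg_x-f_xg_y)\log\frac{f_yg_x}{f_xg_y}\ge0.
$$

Since $(\alpha-\beta)\log(\alpha/\beta)\ge4(\sqrt\alpha-\sqrt\beta)^2$, we also have

$$
F\ge2\sum_{x\ne y}A_{xy}\big(\sqrt{f_yg_x}-\sqrt{f_xg_y}\big)^2=4m'-4\big\langle\sqrt{fg},A\sqrt{fg}\big\rangle\ge4m'.
$$

The two lower bounds on $F$ imply $E'\ge2|m'|$.

The entrywise products $\rho_s=fg/m$, $a^2$ and $b^2$ are probability vectors, and

$$
E(t)=m\log\frac1m-m\,\mathrm{KL}(\rho_t\|b^2),\qquad-E(0)=m\log\frac1m-m\,\mathrm{KL}(\rho_0\|a^2).
$$

Therefore $2t|m'|\le E(t)-E(0)\le2m\log(1/m)$. ∎

**Lemma D.6 (Local Reverse Data Processing).** Let $Q$ have exit rates at most $\bar q$. Let the clock be holomorphic near the strip $|\mathrm{Im}\,\zeta|\le1$, with $t'>0$ and $|(\log t')'|\le2$ on $\mathbb R$. For laws $\mu,\nu$, put

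$$
u(\zeta)=\mu e^{t(\zeta)Q},\qquad v(\zeta)=\nu e^{t(\zeta)Q}.
$$

Fix $\theta\in\mathbb R$ and $\ell\ge2$ with $S\bar q\,t'(\theta)\le e^\ell$. Suppose that every coordinate $h$ of $u$ and $v$ satisfies:

- $|h(\zeta)|\le e^\ell$ for complex $\zeta$ with $|\zeta-\theta|\le1$;
- $h\ge e^{-\ell}$ and $|(\log h)'|\le\ell$ on $[\theta-\frac12,\theta+\frac12]$.

Then $J=-\frac{d}{d\theta}\mathrm{KL}(u\|v)$ satisfies, for either sign and all $0<w\le1/2$,

$$
J(\theta)\le\frac{1250\,\ell^2}w\int_0^wJ(\theta\pm s)\,ds+e^{-\ell}.
$$

*Proof.* Direct differentiation gives

$$
J=t'\sum_{x\ne y}Q(x,y)\Big[u_x\log\frac{u_xv_y}{v_xu_y}-u_x+\frac{v_xu_y}{v_y}\Big].
$$

By Taylor's formula with integral remainder, $J=\sum_{x\ne y}c_{xy}G_{xy}^2$, where

$$
G_{xy}=u_xv_y-v_xu_y,\qquad c_{xy}=\frac{t'Q(x,y)}{v_y}\int_0^1\frac{(1-z)\,dz}{z\,u_xv_y+(1-z)\,v_xu_y}.
$$

The hypotheses have three consequences:

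- Each nonzero weight satisfies $|(\log c_{xy})'|\le2+3\ell\le4\ell$ on the real interval.
- The weights satisfy $\sum c_{xy}(\theta)\le e^{4\ell}$.
- Each $G_{xy}$ is holomorphic and bounded by $2e^{2\ell}$ on the disc.

Freeze the weights at $\theta$, and define the vector-valued holomorphic function

$$
F(s)=e^{-2\ell s}\Big(\sqrt{c_{xy}(\theta)}\,G_{xy}(\theta\pm s)\Big)_{x\ne y}.
$$

Then $\|F(0)\|^2=J(\theta)$, and $\|F(s)\|^2\le J(\theta\pm s)$ for $0\le s\le1/2$. Also $\|F(s)\|\le2e^{6\ell}$ for $|s|\le1$. By Cauchy's estimates, the Taylor polynomial $F_n$ of degree $n-1$ satisfies

$$
\|F-F_n\|\le4e^{6\ell}2^{-n}\quad\text{on }[0,1/2].
$$

The $k$th orthonormal Legendre polynomial on $[0,w]$ has squared value $(2k+1)/w$ at $0$. Expanding $F_n$ in this basis and applying Cauchy–Schwarz gives

$$
\|F_n(0)\|^2\le\frac{n^2}w\int_0^w\|F_n(s)\|^2\,ds.
$$

Since $F_n(0)=F(0)$, we conclude that

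$$
J(\theta)\le\frac{2n^2}w\int_0^wJ(\theta\pm s)\,ds+32n^2e^{12\ell}4^{-n}.
$$

Take $n=\lceil24\ell\rceil\le25\ell$. Since $n^2\le2^n$, the last term is at most $e^{-\ell}$. ∎

**Lemma D.7 (Regularity of the Noise).** In Case 2 of Theorem 1, the noise is $(3,0)$-regular. In Cases 1 and 3, it is $(CL^2,CL^3R^{-4})$-regular once $R=e^L$ exceeds an absolute constant.

*Proof.* Let $\mu$ be the law of $U$ given $(V,W)$, and let $\nu$ be its law given $V$. Then

$$
\varphi(\theta)=\mathbb E\,\mathrm{KL}(\mu P_{t(\theta)}\|\nu P_{t(\theta)}).
$$

Suppose that the dissipation $J\ge0$ of each such pair satisfies

$$
J(\theta)\le\frac\Lambda w\int_0^wJ(\theta\pm s)\,ds+\xi_0\qquad(\theta\le\theta_N,\ 0<w\le\tfrac12).\tag{11}
$$

Integrating over $\theta\in[a,b]$ and averaging over $(V,W)$ then gives (3) with slack $\xi_0$.

**Case 2 (Replacement rate).** Put $z=e^\theta$ and $m_y=s\mu_y+(1-s)\nu_y$. Taylor's formula gives

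$$
\mathrm{KL}(\mu P_t\|\nu P_t)=\sum_{y:\mu_y\ne\nu_y}(\mu_y-\nu_y)^2\int_0^1\frac{(1-s)\,ds}{(1+z)(m_y+z\pi_y)}.
$$

This is finite because $\mu\ll\nu$. Thus $J$ is a nonnegative mixture of the functions

$$
\frac z{(1+z)^2(m_y+z\pi_y)}\quad\text{and}\quad\frac{z\pi_y}{(1+z)(m_y+z\pi_y)^2}.
$$

When nonzero, each has logarithmic derivative in $[-2,1]$ with respect to $\theta$. Hence $J(\theta)\le eJ(\theta\pm s)$ for $0\le s\le1/2$. This proves (11) with $\Lambda=3$ and $\xi_0=0$.

In the other two cases, transition probabilities may be very small. We first prove (11) for a slightly perturbed token channel, and then remove the perturbation. The perturbation is used only in the analysis.

**Case 1 (Reversible rate).** Before running the chain, replace $U$ by a sample from $\pi$ with probability $R^{-4}$. For each resulting initial law $\mu$, every coordinate of $u=\mu P_t$ is at least $R^{-4}\pi_*\ge R^{-5}$.

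The matrix $A_{xy}=\sqrt{\pi_x}\,Q(x,y)/\sqrt{\pi_y}$ satisfies the hypotheses of Lemma D.5. With $a_x=\mu_x/\sqrt{\pi_x}$,

$$
u_y=\sqrt{\pi_y}\,\|a\|\,m(t),\qquad m(t)=\big\langle e_y,e^{tA}a/\|a\|\big\rangle,\qquad\|a\|\le\pi_*^{-1/2}\le R.
$$

Hence $m\ge R^{-6}$. Since $t'=t$, Lemma D.5 gives $|\partial_\theta\log u_y|\le6L$.

On the strip $|\mathrm{Im}\,\zeta|\le1$ we have $\mathrm{Re}\,t(\zeta)>0$. So $\|e^{t(\zeta)A}\|\le1$ and $|u_y(\zeta)|\le R$. Finally, $Sqt'\le SqT\le R$ for $\theta\le\theta_N$. The same bounds hold for $\nu$, so Lemma D.6 applies with $\ell=6L$.

**Case 3 (General rate).** Put $\delta=R^{-5}$. Replace $U$ by a uniform token with probability $\delta$, and add uniform replacements at rate $\delta q$ to the chain. The new generator $\tilde Q$ has exit rates at most $2q$. Its marginals satisfy

$$
u_y|_{t=0}\ge\delta/S,\qquad\partial_tu_y\ge-2qu_y+\delta q/S.
$$

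Therefore $u_y\ge\delta/(2S)\ge R^{-6}$ at all times.

Let $s(\theta)=\log(1+e^\theta)$ and $\lambda=2qt=s^2$. Then $0<s'\le\min\{1,s\}$, and $(\log t')'=s'/s+1-s'\in[0,2]$. Uniformization gives

$$
u_y=\sum_{n\ge0}e^{-\lambda}\frac{\lambda^n}{n!}\alpha_n,\qquad\alpha_n=\big(\mu(I+\tilde Q/(2q))^n\big)_y\in[0,1].
$$

On the strip, $|s'(\zeta)|=|e^\zeta/(1+e^\zeta)|\le1$, so $|\mathrm{Im}\,s|\le1$. It follows that

$$
|u_y(\zeta)|\le e^{|\lambda|-\mathrm{Re}\,\lambda}=e^{2(\mathrm{Im}\,s)^2}\le e^2.
$$

For real $\theta$, reweight the Poisson law by $\alpha_n/u_y\le R^6$, and let $\bar n$ be the new mean. The reweighted law has KL divergence at most $6L$ from the Poisson law. The variational formula for KL, applied to linear functions of $n$, gives

$$
(\sqrt{\bar n}-\sqrt\lambda)^2\le\bar n\log(\bar n/\lambda)-\bar n+\lambda\le6L.
$$

Consequently,

$$
|\partial_\theta\log u_y|=\frac{2s'}s|\bar n-\lambda|\le\frac{2s'}s\big(2s\sqrt{6L}+6L\big)\le22L.
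$$

Also $2Sqt'\le2S\sqrt{2qT}\le2R$ for $\theta\le\theta_N$. Lemma D.6 therefore applies to $\tilde Q$ with $\ell=22L$.

**Removing the perturbation.** In both cases, the perturbed profile $\tilde\varphi$ satisfies (3) with $\Lambda=CL^2$ and slack $R^{-6}$.

For $\theta\le\theta_N+1$, the original and perturbed tokens can be coupled to differ with probability at most $5R^{-4}$. In Case 3 this uses $t(\theta_N+1)\le4T$. Apply Fano's inequality to the two conditional entropies that define $\varphi$. Since $\log S\le L$, it gives

$$
|\varphi(\theta)-\tilde\varphi(\theta)|\le CLR^{-4}.
$$

Because $(b-a)/w\le1$, the original profile satisfies (3) with slack at most $R^{-6}+2(1+\Lambda)CLR^{-4}=O(L^3R^{-4})$. ∎

## E Proof of the Lower Bounds

### E.1 Proof of Theorem 4(a)

A token is either a pair $(j,b)\in[n]\times\{0,1\}$, consisting of a counter and a bit, or an absorbing state $*$. At rate one, $(j,b)$ moves to $(j-1,b)$ if $j>1$, and to $*$ if $j=1$. We regard $*$ as having counter zero. Put

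$$
\rho=\tfrac1{40}\min\{1,\sqrt n/N\},\qquad\zeta=\rho/(8g).
$$

The data consists of $g$ independent pairs of tokens. All counters start at a value $j_*$ chosen below. Within a pair, the bits are uniform and disagree with probability $\zeta$. Thus $D\le g\log2$.

The sampler treats distinct pairs independently. Under the forward process, the counter paths are independent of one another and of the bits. The sampler therefore reproduces their joint law on the grid exactly. It never changes a visible bit.

Call an output pair *bad* unless it shows two equal bits. Consider the cells $[0,t_0]$ and $(t_k,t_{k+1}]$. If both tokens are absorbed in the first cell, the pair is bad. If both are absorbed in the same later cell, the sampler draws their bits independently and uniformly. So, with $\tau$ the absorption time of one token,

$$
\Pr(\text{bad})\ge\tfrac12\sum_{\text{cells }I}\Pr(\tau\in I)^2.
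$$

The time $\tau$ has mean and variance $j_*\le n$. It lies in the window $[j_*-2\sqrt n,j_*+2\sqrt n]$ with probability at least $3/4$, and this window ends by time $T$.

Each grid point belongs to at most $5\sqrt n$ of the $n$ possible windows. We can therefore choose $j_*$ so that its window contains at most $10N/\sqrt n$ grid points. By Cauchy–Schwarz,

$$
\Pr(\text{bad})\ge\frac{9/32}{1+10N/\sqrt n}\ge\rho.
$$

Under the data law, some pair is bad with probability at most $g\zeta$. Even the weaker bound $\Pr(\text{bad})\ge\rho/2$ now gives

$$
\mathrm{TV}(p,\hat p)\ge1-e^{-g\rho/2}-\rho/8\ge\tfrac14\min\{1,g\rho\}.\tag{12}
$$

This proves the claim. ∎

### E.2 Proof of Theorem 4(b)

Take $n=1$ in the preceding construction. That chain is replacement noise on $\{0,1,*\}$ with $\pi=(0,0,1)$. Keep the data, and change the replacement law to $(\beta,\beta,1-2\beta)$, where

$$
\beta=\rho\zeta/(140N)\ge c/(gN^3).
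$$

The new chain is irreducible and reversible.

Consider one pair. Its values at two consecutive grid times depend on at most four replacement draws. Their joint laws under the two chains thus differ by at most $8\beta$ in TV. Hence each one-token reverse kernel changes by at most $16\beta$ in TV, on average under the original forward marginal.

At every grid time, the original sampler's law is at most $2/\zeta$ times that marginal. Indeed, its counters have the correct law, and every pattern of visible bits has true conditional probability at least $\zeta/2$.

Couple the two samplers step by step. Their outputs on one pair differ with probability at most

$$
4\beta+N\cdot\frac2\zeta\cdot32\beta\le\frac{70N\beta}\zeta=\frac\rho2.
$$

Each pair is still bad with probability at least $\rho/2$, so (12) applies. ∎

### E.3 Proof of Theorem 4(c)

Write $S=2n$ and use the states $[n]\times\{0,1\}$. At rate one, $(j,b)$ moves to $(j-1,b)$ if $j>1$. The state $(1,b)$ moves at rate one to $(n,b')$, where $b'$ is a fresh uniform bit. The uniform law is stationary.

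The symmetrized chain is connected, with edge rates at least $1/4$. For a mean-zero function $f$, Cauchy–Schwarz along a path between its maximum and minimum gives $\sum_{\text{edges}}(\Delta f)^2\ge S^{-2}\sum_xf(x)^2$. The gap is therefore at least $1/(4S^2)$.

Fix a small constant $\eta>0$ and put $w=\sqrt{n/\eta}$. If $N\le c\sqrt S$ with $c$ small enough, some integer $j_*\in[n/2,n]$ is more than $w$ away from every grid point. Let $a<j_*-w$ and $b>j_*+w$ be the adjacent grid times. In this proof, the subscripts $a$ and $b$ denote these times.

The data consists of two tokens with counter $j_*$. Their bits are uniform and agree with probability $3/4$. By Chebyshev's inequality, each token's first bit refresh falls outside $(a,b]$ with probability at most $\eta$. In particular,

$$
I(X^1;Y^2_b)\le\eta,\qquad I(X^2;Y^1_b)\le\eta,\qquad\mathrm{TC}(Y_b)\le\eta.
$$

*From $T$ to $b$.* By (8), the factorization errors of these steps sum to at most $\mathrm{TC}(Y_b)\le\eta$. The sampler's law at time $b$ is thus within $\sqrt{\eta/2}$ of $p_b$ in TV.

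*From $b$ to $a$.* Start one factorized step from $p_b$. Compare the joint law of its input and output with the product of the two true one-token joint laws. The KL divergence is

$$
\mathrm{TC}(Y_b)+\sum_{i=1}^2I(Y^i_a;Y^{-i}_b\mid Y^i_b)\le3\eta.
$$

So the sampler's law at time $a$ is within $2\sqrt\eta$ of $p_a^\circ$, the product of the marginals of $p_a$. Under $p_a^\circ$, the bits agree with probability $1/2$. Moreover, $p_a^\circ\le2p_a$, since the same inequality holds at time zero.

*From $a$ to $t_0$.* Below, $o(1)$ tends to zero as $\eta\to0$, uniformly in $n$ and the grid. The bits at time $a$ equal the data bits with probability at least $1-2\eta$. By data processing and continuity of mutual information on two bits,

$$
\mathrm{TC}(X)-\mathrm{TC}(Y_a)=o(1).
$$

By (8), the sampler started from $p_a$ then has path KL error $o(1)$. It therefore changes a bit with probability $o(1)$. Since $p_a^\circ\le2p_a$, the same holds when it starts from $p_a^\circ$.

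The output bits thus agree with probability at most $1/2+o(1)$, while the data bits agree with probability $3/4$. A sufficiently small absolute constant $\eta$ gives $\mathrm{TV}(p,\hat p)\ge1/5$. ∎
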